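\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lema}{Lemma}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ap}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{Parameter Estimation of Band-Limited Gaussian Stationary Processes from Noise-Free Samples:\\ Rate $N^2$ at Power-Type Band Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
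We consider a stationary Gaussian sequence observed without noise. Its spectral density belongs to a smooth identifiable parametric family, vanishes outside finitely many bands with unknown edges, and behaves like a power at each edge. We find the limit of the likelihood ratio. With $N$ observations, the optimal rate for the edges is $N^2$. The other parameters have rate $\sqrt N$, and their information is given by Whittle's formula with Lebesgue measure replaced by the equilibrium measure of the bands. Maximum likelihood attains both rates, and the posterior mean is asymptotically efficient for quadratic loss. For square-integrable densities, the Generalized Method of Moments with fixed filters has rate $\sqrt N$ for the edges and is strictly inefficient for the other parameters. The results are applied to a low-pass fractional Ornstein--Uhlenbeck process and to Clarke's fading model. We also find the minimax rate for the bandwidth over a nonparametric class with a polynomial lower bound on the spectral mass near the edge, allowing white noise of a known, polynomially small level.
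\end{abstract}

\noindent\textbf{MSC:} Primary 62M15, 62F12; secondary 62B15, 42C05.\\
\textbf{Keywords:} Band-limited process, Method of Moments, limit experiment, equilibrium measure.

\tableofcontents

\section{Introduction}\label{sec:intro}

This article asks how accurately the parameters of a stationary Gaussian process can be estimated when its spectral density vanishes on intervals. The data are $N$ values of one trajectory, taken with a fixed time step, and $N$ tends to infinity. Such processes are called band-limited. They describe signals sampled faster than the Nyquist rate, and they include the standard model of fading in mobile radio \cite{Clarke}, where the edge of the band measures the speed of the receiver.

Barboza and Viens \cite{BV} proposed a Generalized Method of Moments (GMM) for stationary Gaussian processes with an explicit spectral density. It matches the empirical variances of a few filtered versions of the data with their theoretical values. They obtained consistency and asymptotic normality at rate $\sqrt N$, and treated the three parameters of the fractional Ornstein--Uhlenbeck (fOU) process; see \cite{HH,HR} for later work. Their notion of efficiency concerns the weighting of a given set of filters. To know how much the method loses, one needs the information bound of the model itself.

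When the spectral density is positive, apart from isolated zeros and poles, that bound is Whittle's formula. This is due to Davies \cite{Davies} for short memory, and to Dahlhaus \cite{Dahlhaus}, Lieberman, Rosemarin and Rousseau \cite{LRR}, and Cohen, Gamboa, Lacaux and Loubes \cite{CGLL} for fractional models. Chong and Mies \cite{CM} treat triangular arrays. Parameters that locate a singularity can be estimated faster. Giraitis, Hidalgo and Robinson \cite{GHR} obtain the rate $N$ for the position of a pole. Taniguchi \cite{Tan}, whose work is the closest to ours, obtains the rate $N$ and a non-normal limit experiment for the position of a jump in a positive spectral density. An error of order $1/N$ is the spacing of the Fourier frequencies.

A band-limited process is deterministic, and its prediction error decays exponentially, as shown by Rosenblatt \cite{Ros}; see also \cite{BGT}. Its covariance matrices are too ill-conditioned for the approximations behind the above results. Whittle's approximation has been used for noisy fading channels \cite{DZ}, but we know of no asymptotic efficiency theory for exactly band-limited data.

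We give such a theory for noise-free observations, finitely many bands, and smooth identifiable families with power behavior at the edges (Assumptions \ref{ap:form} and \ref{ap:id}). There are three conclusions.
\begin{enumerate}
\item The edges can be estimated with an error of order $N^{-2}$, far below the Fourier resolution, and this order is optimal. Each edge contributes an explicit limit experiment which is not a Gaussian shift.
\item The other parameters are locally asymptotically normal at rate $\sqrt N$. Their information is an integral against the equilibrium measure of the bands, and it is strictly larger than Whittle's integral over the bands. Not knowing the edges costs nothing asymptotically.
\item The posterior mean is efficient for all parameters under quadratic loss. If the density is square integrable, no GMM estimator with fixed filters is efficient for any parameter. For the regular parameters the loss stays bounded away from zero however many filters are used.
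\end{enumerate}
The fast rate comes from filters whose length is proportional to $N$. We show that an explicit family of such filters estimates the bandwidth with error $(\log N/N)^2$, assuming only bounded variance and a polynomial lower bound on the spectral mass near the edge. With white noise of known standard deviation $\varepsilon\le N^{-A}$, for a large enough constant $A$, the error is $(\log N)^2/(N\min\{N,\log(1/\varepsilon)\})$. Both rates are minimax over the class of Section \ref{sec:free}. In particular, the full gain in that class needs exponentially small noise.

The proofs follow the program of Ibragimov and Has'minskii \cite{IH}. From the theory of orthogonal polynomials we borrow Christoffel function estimates \cite{MT}, the weak limit of the Christoffel--Darboux kernel \cite{Simon}, and its Bessel limit at a hard edge \cite{Lub,DT,Danka}.

Section \ref{sec:joint} contains the model and the main theorems. Section \ref{sec:examples} applies them to two processes. Section \ref{sec:free} treats the nonparametric problem. The lemmas and the nonparametric theorem are proved in Appendix \ref{sec:proofs}.

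\section{Joint Estimation of Band-Limited Gaussian processes}\label{sec:joint}

We observe $X_1,\dots,X_N$ from a real centered stationary Gaussian sequence with
\[
\operatorname{Cov}(X_j,X_{j+k})=\int_0^\pi\cos(k\omega)f_\theta(\omega)\,d\omega .
\]
Let $\Gamma_\theta$ be the covariance matrix of the sample. Fix $m\ge1$. Given \emph{edges} $a=(a_1,\dots,a_m)$ with $0=a_0<a_1<\dots<a_m<a_{m+1}=\pi$, let $E=E(a)$ be the union of every other interval $[a_i,a_{i+1}]$. It is known whether the first interval belongs to $E$.

The parameter is $\theta=(\eta,a)\in\Theta=\Theta_1\times\Theta_2\subset\mathbb R^p\times\mathbb R^m$. Both factors are bounded, open and convex, and $\overline\Theta_2\subset\{0<a_1<\dots<a_m<\pi\}$.

\begin{ap}[Power-type edges]\label{ap:form}
The spectral density is
\[
f_\theta(\omega)=\mathbf 1_{E(a)}(\omega)\,e^{g(\omega,\theta)}\prod_{i=0}^{m+1}|\omega-a_i|^{\gamma_i(\eta)} .
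\]
For $\theta$ in a neighborhood of $\overline\Theta$, the exponents $\gamma_i$ are $C^1$ and larger than $-1$, the functions $g$ and $\nabla_\theta g$ are jointly continuous for $\omega\in[0,\pi]$, and $\partial_\omega g$ is jointly continuous for $\omega\in(0,\pi)$.
\end{ap}

The density may thus jump, vanish or blow up at an edge, and long memory at the origin is allowed. Write $\ell=\nabla_\eta\log f_\theta$ on $E$.

\begin{ap}[Identifiability condition]\label{ap:id}
For each $a\in\overline\Theta_2$, the map $\eta\mapsto f_{(\eta,a)}$ is injective on $\overline\Theta_1$. For each $\theta\in\overline\Theta$, the components of $\ell$ are linearly independent on $E$.
\end{ap}

Both assumptions are in force throughout this section. The \emph{equilibrium measure} $\nu$ is the probability measure on $E$ that minimizes $-\iint\log|\cos\omega-\cos\omega'|\,d\nu\,d\nu$. Its density has an inverse square root singularity at each edge \cite{ST}, so there are constants $c_i>0$ with
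\begin{equation}\label{eq:ci}
\nu([a_i-t,a_i+t])\sim\frac4\pi\sqrt{c_it},\qquad t\downarrow0,\quad 1\le i\le m.
\end{equation}
Put $\tau_i=1$ if the band lies to the left of $a_i$, and $\tau_i=-1$ otherwise. Define
\begin{equation}\label{eq:info}
\Jc=\frac12\int_E\ell\ell^{\top}d\nu,\qquad \Jc_W=\frac1{2\pi}\int_E\ell\ell^{\top}d\omega .
\end{equation}
The second matrix is Whittle's integral over the bands.

Let $\hat\theta_N=(\hat\eta_N,\hat a_N)$ maximize the likelihood over $\overline\Theta$. Let $\tilde\theta_N=(\tilde\eta_N,\tilde a_N)$ be the posterior mean for a prior density that is continuous and positive on $\overline\Theta$. Set $D_N=\operatorname{diag}(\sqrt N I_p,N^2I_m)$. For a true value $\theta$, a local parameter $w=(u,v)\in\mathbb R^p\times\mathbb R^m$ and $\theta'=\theta+D_N^{-1}w$, write
\[
Z_N(w)=\frac{dP_{\theta'}}{dP_\theta}(X_1,\dots,X_N),\qquad
A_N(w)=\Gamma_\theta^{-1/2}\Gamma_{\theta'}\Gamma_\theta^{-1/2}-I .
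\]
The letters $c,C$ denote positive constants independent of $N$, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm.

\subsection{Consistency and Rates}

The first lemma shows that parameters closer than $D_N^{-1}$ are hard to distinguish. The second shows that more distant parameters are easy to distinguish.

\begin{lema}\label{lem:HS}
The map $\theta\mapsto\Gamma_\theta$ is $C^1$. For each $R$ and all large $N$, we have $\|A_N(w)\|_\HS\le C_R|w|$ whenever $|w|\le R$ and $\theta,\theta'\in\overline\Theta$.
\end{lema}
\begin{proof}See Appendix \ref{sec:proofs}.\end{proof}

\begin{lema}\label{lem:aff}
For all large $N$ and all $\theta,\theta'\in\overline\Theta$,
\[
\Aff(\theta,\theta'):=\int\sqrt{dP_\theta\,dP_{\theta'}}\le C\exp\bigl(-cN|\eta-\eta'|^2-cN|a-a'|^{1/2}\bigr).
\]
\end{lema}
\begin{proof}See Appendix \ref{sec:proofs}.\end{proof}

We use the following form of \cite[Chapter I, Theorems 5.1, 5.2 and 10.2]{IH}. Suppose that, uniformly in $\theta$ and in large $N$,
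\begin{equation}\label{eq:IH}
\Ex_\theta\bigl|Z_N^{1/k}(w)-Z_N^{1/k}(w')\bigr|^k\le C_k|w-w'|^k\quad(k\ge2),
\qquad \Ex_\theta Z_N^{1/2}(w)\le Ce^{-c|w|^{1/2}} .
\end{equation}
Then all moments of $D_N(\hat\theta_N-\theta)$ and $D_N(\tilde\theta_N-\theta)$ are bounded, uniformly on compact subsets of $\Theta$. If also the finite-dimensional distributions of $Z_N$ converge to those of $Z$, then $D_N(\tilde\theta_N-\theta)$ converges in law, with all moments, to $\int wZ(w)\,dw/\int Z(w)\,dw$.

\begin{teo}[Rates]\label{teo:rates}
Under Assumptions \ref{ap:form} and \ref{ap:id}, for every $k\ge1$ and uniformly on compact subsets of $\Theta$,
\[
\Ex_\theta|\hat\eta_N-\eta|^k=O(N^{-k/2}),\qquad \Ex_\theta|\hat a_N-a|^k=O(N^{-2k}).
\]
The same holds for $\tilde\theta_N$.
\end{teo}
\begin{proof}
Lemma \ref{lem:aff} gives the second bound in \eqref{eq:IH}. By Lemma \ref{lem:HS}, at every parameter value the score in a unit direction of $w$ is a centered Gaussian quadratic form with bounded variance. By hypercontractivity all its moments are bounded. The $L^k(P_\theta)$ norm of a directional derivative of $Z_N^{1/k}$ at $w$ equals $1/k$ times the $L^k(P_{\theta'})$ norm of that score. Integration along a segment gives the first bound in \eqref{eq:IH}.
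\end{proof}

\subsection{Asymptotic Distribution}

Let $\Ic$ be the integration operator, $\Ic\phi(t)=\int_0^t\phi(s)\,ds$.

\begin{defin}\label{def:edge}
Let $\gamma>-1$, let $W$ be a Brownian motion, and put $M(t)=\int_0^ts^{\gamma/2}dW(s)$. In the \emph{edge experiment of order $\gamma$}, the parameter is $h\in\mathbb R$ and one observes two independent copies of
\[
Y(t)=e^{h\Ic}M(t)=M(t)+\sum_{k\ge1}\frac{h^k}{k!\,(k-1)!}\int_0^t(t-s)^{k-1}M(s)\,ds,\qquad 0\le t\le1 .
\]
\end{defin}

Let $V$ be the operator on $L^2(0,1)$ with kernel $(s/t)^{\gamma/2}\mathbf 1_{s<t}$, so that $\|V\|_\HS^2=1/(2+2\gamma)$. The noise $t^{-\gamma/2}\dot Y=e^{hV}\dot W$ has the invertible covariance operator $I+B_\gamma(h)$, where
\[
B_\gamma(h)=e^{hV}e^{hV^*}-I
\]
is Hilbert--Schmidt. By the Feldman--H\'ajek theorem, the laws in the edge experiment are mutually equivalent. Let $Z_\gamma(h)$ be the likelihood ratio of $h$ against $0$, taken under $h=0$. Its logarithm is a constant plus a variable in the second Wiener chaos, so this experiment is not a Gaussian shift.

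\begin{lema}\label{lem:traces}
Fix $\theta\in\Theta$, $r\ge2$ and $w_j=(u_j,v_j)$, $1\le j\le r$. Put $h_{ji}=\tau_ic_iv_{ji}$. Then
\[
\tr\bigl(A_N(w_1)\cdots A_N(w_r)\bigr)\longrightarrow
2\cdot\mathbf 1_{\{r=2\}}\,u_1^{\top}\Jc u_2+2\sum_{i=1}^m\tr\bigl(B_{\gamma_i}(h_{1i})\cdots B_{\gamma_i}(h_{ri})\bigr).
\]
\end{lema}
\begin{proof}See Appendix \ref{sec:proofs}.\end{proof}

\begin{teo}[Limit experiment]\label{teo:limit}
Under Assumptions \ref{ap:form} and \ref{ap:id}, for each $\theta\in\Theta$ the finite-dimensional distributions of $Z_N$ converge under $P_\theta$ to those of
\[
Z(u,v)=\exp\Bigl(u^{\top}\xi-\frac12u^{\top}\Jc u\Bigr)\prod_{i=1}^mZ^{(i)}_{\gamma_i}(\tau_ic_iv_i).
\]
Here $\xi\sim\mathcal N(0,\Jc)$, $Z^{(i)}_{\gamma_i}$ is a copy of $Z_{\gamma_i}$, and the $m+1$ factors are independent.
\end{teo}
\begin{proof}
The vector $U=\Gamma_\theta^{-1/2}(X_1,\dots,X_N)^{\top}$ is standard normal. With $A=A_N(w)$ and $Q=A(I+A)^{-1}$,
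\begin{equation}\label{eq:loglik}
\log Z_N(w)=\tfrac12\bigl(U^{\top}QU-\tr Q\bigr)-\tfrac12\tr\bigl(\log(I+A)-Q\bigr).
\end{equation}
Apply Lemma \ref{lem:HS} once as stated and once with $\theta$ and $\theta'$ exchanged. It follows that $\|A\|_\HS$ is bounded and that the spectrum of $I+A$ stays in a compact subset of $(0,\infty)$. Write $Q=A\phi_1(A)$ and $\log(I+A)-Q=A^2\phi_2(A)$, where $\phi_1,\phi_2$ are continuous, $\phi_1(0)=1$ and $\phi_2(0)=\frac12$.

A combination $\sum_jt_j\log Z_N(w_j)$ has mean $-\frac12\sum_jt_j\tr A_j^2\phi_2(A_j)$. Its cumulant of order $r\ge2$ is $\frac12(r-1)!\tr(\sum_jt_jQ_j)^r$. Each of these traces contains at least two factors of bounded Hilbert--Schmidt norm. Hence uniform approximation of $\phi_1,\phi_2$ by polynomials changes them by an amount that is small uniformly in $N$, and Lemma \ref{lem:traces} gives their limits.

The first term in that lemma contributes means $-\frac12u_j^{\top}\Jc u_j$, covariances $u_j^{\top}\Jc u_k$, and nothing of higher order. Formula \eqref{eq:loglik} also holds for each copy of $Y$ in Definition \ref{def:edge}, with $B_\gamma(h)$ in place of $A$ and a double Wiener integral as first term. So the second term in the lemma contributes the cumulants of $m$ independent edge experiments. The limit has a finite moment generating function near $0$, so convergence of cumulants implies convergence in law.
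\end{proof}

Define the Pitman estimator of the edge experiment,
\[
\zeta_\gamma=\frac{\int_{\mathbb R} hZ_\gamma(h)\,dh}{\int_{\mathbb R} Z_\gamma(h)\,dh}.
\]
The map $e^{k\Ic}$ carries the law with parameter $h$ to the law with parameter $h+k$. Therefore the distribution of $\zeta_\gamma$ under $k$ is its distribution under $0$ shifted by $k$. Since all these laws are equivalent, $\zeta_\gamma$ is not constant.

\begin{teo}[Limit laws]\label{teo:laws}
Under Assumptions \ref{ap:form} and \ref{ap:id}, for each $\theta\in\Theta$,
\[
\sqrt N(\tilde\eta_N-\eta)\tod\mathcal N(0,\Jc^{-1}),\qquad
N^2(\tilde a_{N,i}-a_i)\tod\frac{\tau_i}{c_i}\,\zeta_{\gamma_i},\quad 1\le i\le m.
\]
The convergence is joint, the $m+1$ limits are independent, and all moments converge. Also $\sqrt N(\hat\eta_N-\eta)\tod\mathcal N(0,\Jc^{-1})$.
\end{teo}
\begin{proof}
The first part follows from \eqref{eq:IH} and the product form of $Z$. By \eqref{eq:IH} and Kolmogorov's criterion, $Z_N$ converges to $Z$ in law for the topology of uniform convergence on compact sets. By Theorem \ref{teo:rates}, $D_N(\hat\theta_N-\theta)$ is tight. So in any joint subsequential limit it is a maximizer of $Z$. Every maximizer has $u=\Jc^{-1}\xi$.
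\end{proof}

\subsection{Efficiency and the Method of Moments}

For $b\in\mathbb R^{p+m}$, let $\mathcal R_b(\theta)=\lim_N\Ex_\theta\bigl(b^{\top}D_N(\tilde\theta_N-\theta)\bigr)^2$. By Theorem \ref{teo:laws}, it does not depend on the prior or on $\Theta$, and it is positive if $b\ne0$. For the edge $a_i$ it equals $c_i^{-2}\,\Ex\zeta_{\gamma_i}^2$.

\begin{teo}[Efficiency]\label{teo:eff}
Under Assumptions \ref{ap:form} and \ref{ap:id}, for every sequence of estimators $\theta_N^*$, every $b$ and every open box $O\subset\Theta$,
\[
\liminf_{N\to\infty}\int_O\Ex_\theta\bigl(b^{\top}D_N(\theta_N^*-\theta)\bigr)^2d\theta\ \ge\ \int_O\mathcal R_b(\theta)\,d\theta .
\]
In particular, the mean squared errors in Theorem \ref{teo:rates} have the optimal order on every such box.
\end{teo}
\begin{proof}
The integral on the left is minimized by the posterior mean for the uniform prior on $O$. Apply Theorem \ref{teo:laws} with $O$ in place of $\Theta$, and then Fatou's lemma.
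\end{proof}

We now compare this bound with the estimator of \cite{BV}. Fix finitely many finite filters, and let $q(\omega)$ be the vector of squared moduli of their transfer functions. The variances of the filtered processes form the vector $\mathbf V(\theta)=\int qf_\theta\,d\omega$. The GMM estimator minimizes over $\overline\Theta$ a fixed positive definite quadratic form in the difference between $\mathbf V(\theta)$ and its empirical version.

\begin{prop}\label{prop:gmm}
Suppose in addition that $f_\theta\in L^2$ at the true value $\theta\in\Theta$, that $\mathbf V$ is injective on $\overline\Theta$, and that $\nabla\mathbf V(\theta)$ has full column rank. Then the GMM estimator is asymptotically normal at rate $\sqrt N$, with a nonsingular covariance matrix $\Sigma$. Its $\eta$-block satisfies
\[
\Sigma_{\eta\eta}\ \ge\ \Jc_W^{-1}\ >\ \Jc^{-1}
\]
in the order of symmetric matrices. These inequalities also hold when the edges are known.
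\end{prop}
\begin{proof}
By the Breuer--Major theorem \cite{BM}, the empirical variances are asymptotically normal at rate $\sqrt N$ with covariance $2\pi\int qq^{\top}f_\theta^2$. The usual linearization of a GMM estimator \cite[Theorems 2.1 and 3.2]{NM} gives $\Sigma=2\pi\int\psi\psi^{\top}f_\theta^2$, where $\psi=\mathcal Cq$ and $\mathcal C$ is a left inverse of $\nabla\mathbf V(\theta)$.

If $b^{\top}\Sigma b=0$, the trigonometric polynomial $b^{\top}\psi$ vanishes on $E$, and hence everywhere. Then $b^{\top}\mathcal C\mathbf V\equiv0$, so $b=0$. Next, the $\eta$-part of $\psi$ satisfies $\int\psi_\eta f_\theta\,\ell^{\top}d\omega=I_p$. The matrix Cauchy--Schwarz inequality gives $\Sigma_{\eta\eta}\ge\Jc_W^{-1}$, whether or not the edges are estimated.

Finally, $d\omega/\pi$ is the equilibrium measure of $[0,\pi]$, and $\nu$ is its balayage onto $E$ \cite{ST}. The mass swept from the gaps has a positive density on $E$. So $d\nu/d\omega>1/\pi$ on $E$, and $\Jc>\Jc_W$ by Assumption \ref{ap:id}.
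\end{proof}

For example, if $\eta$ is a single scale parameter, the efficiency of every such GMM estimator is at most $|E|/\pi$.

\section{Parameter Estimation of two low-pass processes}\label{sec:examples}

For $E=[0,a]$, the equilibrium measure is the arcsine law of $[\cos a,1]$ written in the variable $\omega$:
\begin{equation}\label{eq:lowpass}
\nu(d\omega)=\frac{\cos(\omega/2)\,d\omega}{\pi\sqrt{\sin^2(a/2)-\sin^2(\omega/2)}},\qquad c_1=\frac14\cot\frac a2 .
\end{equation}

\subsection{The fractional Ornstein--Uhlenbeck process}

Take the stationary fOU process with Hurst index $H$, drift $\lambda$ and scale $\sigma$. Remove its frequencies above an unknown cutoff $a/\alpha$, with $a<\pi$, and sample it with a known step $\alpha$. The samples have spectral density
\[
f_\theta(\omega)=\frac{\sigma^2\alpha^{2H}\Gamma(2H+1)\sin(\pi H)}{\pi}\,\frac{\omega^{1-2H}}{\omega^2+\alpha^2\lambda^2}\,\mathbf 1_{[0,a]}(\omega).
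\]

\begin{prop}
Let $\alpha>0$ and $\eta=(H,\lambda,\sigma)$, and let $\Theta$ be an open box with compact closure in $(0,1)\times(0,\infty)^2\times(0,\pi)$. Then Theorems \ref{teo:rates}--\ref{teo:eff} apply, with $\Jc$ given by \eqref{eq:info} and \eqref{eq:lowpass}. In particular, $N^2(\tilde a_N-a)\tod4\tan(a/2)\,\zeta_0$.
\end{prop}
\begin{proof}
Assumption \ref{ap:form} holds with $\gamma_0=1-2H$ and $\gamma_1=\gamma_2=0$. The exponent at the origin determines $H$, and the rational factor then determines $\lambda$ and $\sigma$. The components of $\ell$ span the same space as the independent functions $1$, $\log\omega$ and $(\omega^2+\alpha^2\lambda^2)^{-1}$.
\end{proof}

\subsection{Clarke's fading model}

A real component of Clarke's model \cite{Clarke} has covariance $\sigma^2J_0(ak)$, where $J_0$ is the Bessel function and $a$ is the maximal Doppler frequency. Its spectral density is $2\sigma^2/(\pi\sqrt{a^2-\omega^2})$ on $[0,a]$.

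\begin{prop}
Let $\theta=(\sigma^2,a)$ range over an open box with compact closure in $(0,\infty)\times(0,\pi)$. Then Theorems \ref{teo:rates}--\ref{teo:eff} apply, and
\[
\sqrt N\bigl(\widetilde{\sigma^2}_N-\sigma^2\bigr)\tod\mathcal N(0,2\sigma^4),\qquad N^2(\tilde a_N-a)\tod4\tan(a/2)\,\zeta_{-1/2}.
\]
\end{prop}
\begin{proof}
Both assumptions hold, with $\gamma_1=-\frac12$, $\gamma_0=\gamma_2=0$ and $\ell=\sigma^{-2}$.
\end{proof}

Thus the variance is estimated as accurately as from $N$ independent observations, although the covariances are not even square summable.

\section{Estimation of the bandwidth without a parametric model}\label{sec:free}

Fix $0<a_-<a_+<\pi$, $\kappa>1$ and $M_0\ge5\kappa$. Let $\mathcal M$ be the class of spectral measures $\mu$ on $[0,\pi]$, of total mass at most $M_0$, whose bandwidth $a=\max\operatorname{supp}\mu$ lies in $[a_-,a_+]$ and which satisfy
\[
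\mu([a-t,a])\ge t^\kappa\qquad\text{for }0<t\le\min(1,a_-).
\]
Let $X$ be centered Gaussian with covariances $\int\cos(k\omega)\,d\mu$. We observe $X_j+\varepsilon\xi_j$ for $1\le j\le N$, where the $\xi_j$ are standard normal, independent of each other and of $X$, and $\varepsilon\ge0$ is known. Put $L=\min\{N,\log(1/\varepsilon)\}$, with $L=N$ if $\varepsilon=0$.

We use filters of the kind introduced by Dolph \cite{Dolph}. Let $T_k$ be the Chebyshev polynomial, and for $b,b'\in[0,\pi]$ set
\begin{equation}\label{eq:Q}
Q_{b,b'}(\omega)=1+\tfrac14(\cos b-\cos\omega)(\cos\omega-\cos b').
\end{equation}
This function exceeds $1$ between $b$ and $b'$, and lies in $[0,1]$ elsewhere. Take $k=\lfloor(N-1)/4\rfloor$ and $\varrho=\min\{1,(\pi-a_+)/2\}\,L/N$. Let $S_b$ be the output of the filter with transfer function $T_k(Q_{b,b+\varrho})$, applied once to the first $4k+1$ observations. Define
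\[
\check a_N=\max\bigl\{b\in N^{-2}\mathbb Z\cap[a_-/2,a_+]:\ |S_b|>N\bigr\},
\]
with $\check a_N=a_-$ if the set is empty.

\begin{teo}[Minimax rate]\label{teo:free}
There are constants $A,c,C,N_0$, depending only on the class $\mathcal M$, such that for $N\ge N_0$ and $0\le\varepsilon\le N^{-A}$,
\[
c\,r_N^2\le\inf_{a_N^*}\sup_{\mu\in\mathcal M}\Ex(a_N^*-a)^2\le\sup_{\mu\in\mathcal M}\Ex(\check a_N-a)^2\le C\,r_N^2,
\qquad r_N=\frac{(\log N)^2}{NL}.
\]
The infimum is over all estimators.
\end{teo}
\begin{proof}See Appendix \ref{sec:proofs}.\end{proof}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection*{Filters and reproducing kernels}

Write $d\mu=f_\theta\,d\omega$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Split each filter of length $N$ into its symmetric and antisymmetric parts about the middle of the sample. Up to a phase, their transfer functions range over
\[
\Pc^+=\operatorname{span}\{\cos k\omega\},\qquad \Pc^-=\operatorname{span}\{\sin k\omega\},\qquad k=\tfrac{N-1}2,\tfrac{N-3}2,\dots\ge0 .
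\]
Outputs of different types are independent. Two outputs $p,q$ of the same type have covariance $\int pq\,f_{\theta'}$ under $\theta'$. Hence the matrices $A_N(w)$ are simultaneously unitarily equivalent to $A^+\oplus A^-$, where $A^\pm$ acts on $\Pc^\pm\subset L^2(\mu)$ by
\[
\langle(I+A^\pm)p,q\rangle=\int pq\,f_{\theta'}\,d\omega .
\]
We treat one summand and drop the sign. It has the form $\Pc=\{s(\omega)q(\cos\omega):\deg q<n\}$, where $n=N/2+O(1)$ and $s$ is one of $1$, $\sin\omega$, $\cos\frac\omega2$, $\sin\frac\omega2$. Let $\iota:\Pc\to L^2(\mu)$ be the inclusion, and let $K$ be the reproducing kernel of $\Pc$.

In the variable $\cos\omega$, and apart from the factors $s$, $K$ is the Christoffel--Darboux kernel of the weight $\bar f=s^2f_\theta/\sin\omega$. This weight is positive almost everywhere on a finite union of intervals, so it is regular in the sense of \cite{StT}. We use two known limits, for fixed $\theta$.

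\medskip\noindent\textbf{(F1)} For a regular measure on a finite union of intervals, the normalized diagonal of the kernel tends to the equilibrium measure \cite{Simon}. That is, $n^{-1}K(\omega,\omega)\,d\mu\to d\nu$ weakly.

\medskip\noindent\textbf{(F2)} Suppose that near an endpoint of its support a regular measure has density $(\text{distance})^\gamma$ times a continuous positive function. Then the weighted kernel converges there to the Bessel kernel $\frac14\int_0^1J_\gamma(\sqrt{tX})J_\gamma(\sqrt{tX'})\,dt$. The linear coordinate $X$ is scaled so that $\sqrt X$ is asymptotic to $\pi n$ times the equilibrium mass between the point and the endpoint \cite{Danka}; see also \cite{Lub,DT}. To write this in our notation, fix an edge $a_i$, put $\gamma=\gamma_i$, and set
\[
\omega(x)=a_i-\frac{\tau_ix}{c_iN^2},\qquad b_N=\frac{f_\theta(\omega(1))}{c_iN^2},\qquad
e_t(x)=x^{-\gamma/2}J_\gamma(2\sqrt{tx})=t^{\gamma/2}\sum_{k\ge0}\frac{(-tx)^k}{k!\,\Gamma(k+\gamma+1)} .
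\]
By \eqref{eq:ci} we have $X=4x$, and the statement becomes
\begin{equation}\label{eq:bessel}
b_NK(\omega(x),\omega(y))\longrightarrow\Kc(x,y):=\int_0^1e_t(x)e_t(y)\,dt,\qquad x,y>0 .
\end{equation}

We also need bounds that are uniform in $\theta$. Let $d(\omega)$ be the distance to $\{a_1,\dots,a_m\}$, and put
\[
\Delta(\omega)=\frac{\sqrt{d(\omega)}}N+\frac1{N^2},\qquad I_\omega=[\omega-\Delta(\omega),\omega+\Delta(\omega)],\qquad
\Lambda(\omega)=\prod_{i=0}^{m+1}|\omega-a_i|^{-\beta}.
\]
Here $\beta\in(0,\frac14)$ is fixed so that $2\beta<1+\gamma_i$ on $\overline\Theta$ for all $i$.

\begin{lema}\label{lem:kernel}
Uniformly in $\theta\in\overline\Theta$ and $N$, for $p\in\Pc$, $\omega\in E$ and complex $z$ with $|z-\omega|\le R\Delta(\omega)$,
\begin{equation}\label{eq:point}
|p(z)|^2+\Delta(\omega)^2|p'(z)|^2\le C_R\,\frac{\|p\|^2}{\mu(I_\omega)} .
\end{equation}
Moreover, the measure $d\pi_N=d\mu(\omega)/\mu(I_\omega)$ satisfies, for all $R\ge0$,
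\begin{equation}\label{eq:ints}
\int\Lambda^2d\pi_N\le CN,\qquad \int\frac{\Lambda^2\,d\pi_N}{(N^2\Delta)^2}\le CN^{4\beta},\qquad
\int_{d\ge R/N^2}\frac{d\pi_N}{(N^2\Delta)^2}\le\frac C{\sqrt{1+R}} .
\end{equation}
\end{lema}
\begin{proof}
Write $p=s\,q(\cos\cdot)$. The cosine maps the band containing $\omega$ onto an interval, which we parametrize as $x(t)=x_0+x_1\cos t$. On it, $\bar f$ is comparable to a Jacobi weight with exponents in a compact subset of $(-1,\infty)$. Let $m_N(t)$ be the $\bar f$-mass of $x([t-\frac1N,t+\frac1N])$. Then $m_N(t)\le C(1+N|t-t'|)^Cm_N(t')$. The Christoffel function estimate for doubling weights \cite{MT} gives $q(x(t))^2\le C\|p\|^2/m_N(t)$ for real $t$.

The function $q(x(t))$ is a trigonometric polynomial of degree less than $N$. So $\log|q(x(t+iy))|$ is at most $N|y|$ plus the Poisson integral of its values on the real line. It follows that $|q(x(t'))|^2\le C_{R'}\|p\|^2/m_N(t)$ for complex $t'$ with $|t'-t|\le R'/N$.

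Choose $t$ with $x(t)=\cos\omega$. For $|z-\omega|\le R\Delta(\omega)$ we have $|\cos z-\cos\omega|\le C_R(|\sin t|/N+N^{-2})$. Hence $\cos z=x(t')$ with $|t'-t|\le C_R/N$. Also $|s(z)|^2\mu(I_\omega)\le C_Rm_N(t)$. This bounds $p(z)$, and Cauchy's formula then bounds $p'(z)$.

Outside the intervals $I_{a_i}$, $0\le i\le m+1$, the density of $\pi_N$ is at most $C/\Delta\le CNd^{-1/2}$. There we also have $(N^2\Delta)^{-2}\le N^{-2}d^{-1}$ and $\Lambda^2\le CN^{4\beta}$. On $I_{a_i}\cap E$ we have $\mu(I_\omega)\ge c\mu(I_{a_i})$. So this set has $\pi_N$-mass at most $C$, and it contributes at most $CN^{4\beta}$ to $\int\Lambda^2d\pi_N$. Integrating these bounds gives \eqref{eq:ints}.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:HS}}

We first move $E(a')$ back to $E(a)$. Take a fixed smooth bump $\chi$, equal to $1$ near $0$, whose support is small compared with all bands and gaps. For $\theta'$ near $\theta$,
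\[
\Phi(\omega)=\omega+\sum_{i=1}^m(a_i'-a_i)\chi(\omega-a_i)
\]
is a diffeomorphism of $[0,\pi]$ that maps $E(a)$ onto $E(a')$. It is a translation near each edge, and the identity near $0$ and $\pi$. Define $y$ on $E$ by $e^{2y}=\Phi'\cdot(f_{\theta'}\circ\Phi)/f_\theta$. Then
\begin{equation}\label{eq:transport}
\int\phi\,f_{\theta'}\,d\omega=\int(\phi\circ\Phi)\,e^{2y}\,d\mu .
\end{equation}
We have $|\Phi(\omega)-a_i'|/|\omega-a_i|=1+O(|a'-a|)$. Also $\Lambda$ dominates $|\log|\omega-a_i||$ times any sufficiently small negative power of $|\omega-a_i|$. So Assumption \ref{ap:form} gives, uniformly in $\omega$ and $\theta$,
\begin{equation}\label{eq:y}
e^{y}-1=\tfrac12(\eta'-\eta)^{\top}\ell+\bigl(o(|\eta'-\eta|)+O(|a'-a|)\bigr)\Lambda,\qquad |\ell|\le C\Lambda .
\end{equation}
Differentiating \eqref{eq:transport} under the integral shows that $\theta\mapsto\int\phi f_\theta$ is $C^1$ for smooth $\phi$. This proves the first claim.

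By \eqref{eq:transport}, $I+A=G^*G$, where $G:\Pc\to L^2(\mu)$ is given by $Gp=e^y\,p\circ\Phi$. With $Dp=p\circ\Phi-p$,
\begin{equation}\label{eq:G}
G-\iota=(e^y-1)\iota+D+(e^y-1)D .
\end{equation}
For any linear map $S:\Pc\to L^2(\mu)$, we have $\|S\|_\HS^2=\int\sup_{\|p\|\le1}|Sp(\omega)|^2d\mu$. Since $|\Phi(\omega)-\omega|\le C|v|N^{-2}\le C|v|\Delta(\omega)$, estimate \eqref{eq:point} gives
\begin{equation}\label{eq:D}
\sup_{\|p\|\le1}|Dp(\omega)|^2\le\frac{C_R|v|^2}{(N^2\Delta(\omega))^2\mu(I_\omega)} .
\end{equation}
By \eqref{eq:ints} and \eqref{eq:y}, the three terms of \eqref{eq:G} have Hilbert--Schmidt norms at most $C_R|w|$, $C_R|w|$ and $C_R|w|N^{2\beta-1/2}$. Finally, $\|A\|_\HS\le2\|G-\iota\|_\HS+\|G-\iota\|_\HS^2$. \qed

\subsection*{Proof of Lemma \ref{lem:aff}}

The affinity can only increase when the data are replaced by a statistic. We use short filters for $\eta$ and one long filter for $a$.

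\emph{Step 1: short filters.} Filter the data with the transfer function
\[
P(\omega)=\prod_{i=0}^{m+1}(\cos\omega-\cos a_i)(\cos\omega-\cos a_i').
\]
The densities $P^2f_\theta$ and $P^2f_{\theta'}$ are uniformly bounded, so the covariance matrices $\Sigma,\Sigma'$ of the filtered sample have bounded operator norms. Put $F=(\Sigma+\Sigma')^{-1/2}(\Sigma-\Sigma')(\Sigma+\Sigma')^{-1/2}$. The affinity of the two Gaussian laws is
\[
\det(I-F^2)^{1/4}\le\exp\bigl(-\|F\|_\HS^2/4\bigr)\le\exp\bigl(-c\|\Sigma-\Sigma'\|_\HS^2\bigr).
\]

Let $\mathbf r(\theta)=(\int\cos(k\omega)P^2f_\theta\,d\omega)_{0\le k\le k_0}$, with $P$ held fixed. We claim that for some $k_0$,
\[
|\mathbf r(\eta,a)-\mathbf r(\eta',a)|\ge c|\eta-\eta'|\qquad\text{for all }\eta,\eta',a,a'.
\]
Otherwise, take counterexamples with $k_0\to\infty$ and $c\to0$, and pass to a convergent subsequence. If the limits of $\eta$ and $\eta'$ differ, all cosine coefficients of $P^2(f_{(\eta,a)}-f_{(\eta',a)})$ vanish in the limit. If they agree, all cosine coefficients of $P^2f_\theta\,u^{\top}\ell$ vanish for some unit vector $u$. Both cases contradict Assumption \ref{ap:id}.

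By \eqref{eq:transport}, $\mathbf r$ is uniformly Lipschitz in $a$. Also $\|\Sigma-\Sigma'\|_\HS^2\ge cN|\mathbf r(\theta)-\mathbf r(\theta')|^2$ for large $N$. Therefore
\begin{equation}\label{eq:aff1}
-\log\Aff(\theta,\theta')\ge cN|\eta-\eta'|^2-CN|a-a'|^2 .
\end{equation}

\emph{Step 2: a long filter.} Let $\delta=\max_i|a_i-a_i'|$. We show that
\begin{equation}\label{eq:aff2}
-\log\Aff(\theta,\theta')\ge cN\sqrt\delta-C|\eta-\eta'|\log N-C .
\end{equation}
We may assume $\delta\ge N^{-2}$. Two centered normal laws on $\mathbb R$ with variance ratio $x$ have affinity at most $\sqrt2\,x^{-1/4}$. So it is enough to find a cosine polynomial $p$ of degree at most $(N-1)/2$ for which $\int p^2f_{\theta'}/\int p^2f_\theta$ is large. We may exchange $\theta$ and $\theta'$.

Suppose first that $\delta\le\delta_0$, a constant that is small compared with all bands and gaps. We may assume that some $a_i'$ lies outside $E(a)$, at distance $\delta$ from $a_i$. Let $b$ be the midpoint of the gap of $E(a)$ next to $a_i$, and let $Q=Q_{a_i,b}$ be as in \eqref{eq:Q}. Fix an integer $r$ with $2r>1+\gamma_i$ on $\overline\Theta$, and put
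\[
p=\Bigl(\frac{T_k(Q)-1}{k^2(Q-1)}\Bigr)^r,\qquad k=\Bigl\lfloor\frac N{4r}\Bigr\rfloor .
\]
On $E(a)$ we have $0\le Q\le1-c|\omega-a_i|$. Hence $|p|\le C(1+N^2|\omega-a_i|)^{-r}$ there, and
\[
\int p^2f_\theta\,d\omega\le CN^{-2-2\gamma_i(\eta)} .
\]
Now consider the half of the interval between $a_i$ and $a_i'$ that is nearer to $a_i'$. It lies in $E(a')$, and its $f_{\theta'}$-mass is at least $c\delta^{1+\gamma_i(\eta')}\ge cN^{-2-2\gamma_i(\eta')}$. On it $Q\ge1+c\delta$, so $p\ge ce^{cN\sqrt\delta}$. The variance ratio is therefore at least $ce^{cN\sqrt\delta}N^{-C|\eta-\eta'|}$, which gives \eqref{eq:aff2}.

If $\delta>\delta_0$, compactness shows that the symmetric difference of $E(a)$ and $E(a')$ has length at least $c$. So we may assume that $E(a')\setminus E(a)$ contains an interval $[b,b']$ of length at least $c$. With $k=\lfloor(N-1)/4\rfloor$, the filter $T_k(Q_{b,b'})$ has variance at most $C$ under $\theta$ and at least $ce^{cN}$ under $\theta'$. Again \eqref{eq:aff2} follows.

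\emph{Step 3.} Add a small multiple of \eqref{eq:aff1} to \eqref{eq:aff2}. The term $N|a-a'|^2$ is absorbed by $N\sqrt\delta$. The term $|\eta-\eta'|\log N$ is at most a small multiple of $N|\eta-\eta'|^2$ plus a constant. \qed

\subsection*{Proof of Lemma \ref{lem:traces}}

We show that each of $\Pc^+$ and $\Pc^-$ contributes half of the stated limit.

\emph{Step 1: the regular parameters.} Put $S_u=\frac12N^{-1/2}(u^{\top}\ell)\,\iota$ and $C_u=2\iota^*S_u$. By Lemma \ref{lem:kernel}, $N^{-1}\int\Lambda^2K(\omega,\omega)\,d\mu$ is bounded. The function $\ell$ is continuous on $E$ apart from logarithmic singularities at the $a_i$. So, by (F1) and uniform integrability, for every polynomial $\phi$ in $\cos\omega$,
\[
\bigl\|N^{-1/2}(u^{\top}\ell-\phi)\iota\bigr\|_\HS^2\longrightarrow\frac12\int(u^{\top}\ell-\phi)^2d\nu .
\]
The right side can be made arbitrarily small. The operator norm of $N^{-1/2}\phi\iota$ tends to $0$. Multiplication by $\phi$ maps a subspace of $\Pc$ of bounded codimension into $\Pc$, so for two such polynomials
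\[
\tr(\iota^*\phi_1\iota\,\iota^*\phi_2\iota)=\int\phi_1\phi_2K(\omega,\omega)\,d\mu+O(1).
\]
With (F1) and $n/N\to\frac12$, we conclude that
\begin{equation}\label{eq:reg}
\|S_u\|_{\rm op}\to0,\qquad\|S_u\|_\HS\le C,\qquad\tr(C_{u_1}C_{u_2})\to u_1^{\top}\Jc u_2 .
\end{equation}
By \eqref{eq:y} and \eqref{eq:G}, $G=\iota+D+S_u+o(1)$ in Hilbert--Schmidt norm. By \eqref{eq:reg}, the products $S_u^*S_u$ and $S_u^*D$ are $o(1)$ in that norm. Hence
\begin{equation}\label{eq:split}
A=C_u+F_v+o(1),\qquad F_v=\iota^*D+D^*\iota+D^*D .
\end{equation}

\emph{Step 2: localization.} The operator $F_v$ has the bilinear form $\int[(pq)\circ\Phi-pq]\,d\mu$. Let $F^R_{v,i}$ be the operator obtained by restricting this integral to the window $\{\omega(x):0\le x\le R\}$ at the edge $a_i$. By \eqref{eq:D} and the last bound in \eqref{eq:ints},
\begin{equation}\label{eq:loc}
\Bigl\|F_v-\sum_iF_{v,i}^R\Bigr\|_\HS\le CR^{-1/4}
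\end{equation}
for large $N$. In the window, $\Phi(\omega(x))=\omega(x-h)$ with $h=\tau_ic_iv_i$, and $\mu/b_N$ converges in total variation to $x^\gamma dx$. Thus $F^R_{v,i}$ has the form $b_N\int(pq)(\omega(x))\,d\sigma_{N,h}(x)$. The signed measures $\sigma_{N,h}$ have a fixed compact support, and they converge in total variation to the measure $\sigma_h$ given by
\[
\int\phi\,d\sigma_h=\int_0^R\bigl(\phi(x-h)-\phi(x)\bigr)x^\gamma dx .
\]
By \eqref{eq:point}, the left side of \eqref{eq:bessel} is bounded on compact subsets of $\mathbb C^2$. By Vitali's theorem, the convergence in \eqref{eq:bessel} is uniform on these sets. So $F^R_{v,i}$ has bounded trace norm, and
\begin{equation}\label{eq:cyc}
\tr\bigl(F^R_{v_1,i}\cdots F^R_{v_r,i}\bigr)\longrightarrow\int\Kc(x_1,x_2)\cdots\Kc(x_r,x_1)\prod_{j=1}^rd\sigma_{h_{ji}}(x_j).
\end{equation}

\emph{Step 3: identification of the limit.} The Hankel transform with kernel $J_\gamma(2\sqrt{tx})$ is unitary on $L^2(0,\infty)$. Hence $\mathcal U\phi=\int_0^1\phi(t)e_t\,dt$ is an isometry from $L^2(0,1)$ into $L^2((0,\infty),x^\gamma dx)$. Its range consists of entire functions and has reproducing kernel $\Kc$. The series for $e_t$ can be written as
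\[
t^{\gamma/2}e_t(x)=e^{-x\Ic}\Bigl[\frac{t^\gamma}{\Gamma(\gamma+1)}\Bigr].
\]
Since $V=t^{-\gamma/2}\,\Ic\,t^{\gamma/2}$, we obtain $e_\cdot(x-h)=e^{hV}e_\cdot(x)$, a form of Sonine's integral. Thus
\[
(\mathcal U\phi)(x-h)=(\mathcal Ue^{hV^*}\phi)(x).
\]
Put $\Pi_R=\mathcal U^*\mathbf 1_{[0,R]}\,\mathcal U$. The right side of \eqref{eq:cyc} is then the trace of the product of the operators $e^{hV}\Pi_Re^{hV^*}-\Pi_R$, for $h=h_{1i},\dots,h_{ri}$. As $R\to\infty$, $\Pi_R\to I$ strongly. Since $e^{hV}-I$ is Hilbert--Schmidt, these operators converge to $B_\gamma(h)$ in Hilbert--Schmidt norm.

\emph{Step 4: mixed terms.} For real $x$, the function $b_N^{1/2}K(\cdot,\omega(x))$ has squared norm tending to $\Kc(x,x)$. The part of this squared norm coming from the window of size $R'$ tends to $\int_0^{R'}\Kc(x,y)^2y^\gamma dy$. By the reproducing property, this integral tends to $\Kc(x,x)$ as $R'\to\infty$. So these functions concentrate at their own edge, and those attached to different edges are asymptotically orthogonal. By bounded convergence, the trace of a product of operators $F^R_{v,i}$ that involves two different edges tends to $0$.

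Consider a product of at least two factors that contains some $C_u$. If it also contains an $F^R_{v,i}$, its trace tends to $0$, because that factor has bounded trace norm and $\|C_u\|_{\rm op}\to0$. If it consists of three or more factors $C_u$, its trace tends to $0$ by \eqref{eq:reg}. The case of two factors $C_u$ is computed in \eqref{eq:reg}.

The trace of a product of at least two factors is uniformly continuous on bounded sets for the Hilbert--Schmidt norm. Insert \eqref{eq:split} and \eqref{eq:loc}, let $N\to\infty$, and then let $R\to\infty$. \qed

\subsection*{Proof of Theorem \ref{teo:free}}

For large $N$, the hypothesis on $\varepsilon$ gives $A\log N\le L\le N$. We take $A\ge1$.

\emph{Upper bound.} Let $P_b=T_k(Q_{b,b+\varrho})$. Outside $(b,b+\varrho)$ we have $|P_b|\le1$. Inside,
\[
\tfrac12\exp\Bigl(cN\sqrt{(\omega-b)(b+\varrho-\omega)}\Bigr)\le P_b(\omega)\le e^{k\varrho}\le e^{L}.
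\]
Since $\varepsilon e^L\le1$, the noise contributes at most $1$ to the variance of $S_b$. So $\operatorname{Var}S_b\le M_0+1$ for $b\ge a$. A union bound over the grid gives $P(\check a_N>a)\le CN^2e^{-cN^2}$.

Let $\delta=C_1r_N$, with $C_1\ge1$ to be chosen. If $A$ is large in terms of $C_1$, then $4\delta\le\varrho$. Take a grid point $b$ with $\delta\le a-b\le2\delta$. On $[a-\delta/2,a]$ we have $P_b\ge\frac12e^{cN\sqrt{\delta\varrho}}\ge\frac12N^{c\sqrt{C_1}}$. Since $\delta\ge N^{-2}$,
\[
\operatorname{Var}S_b\ge\tfrac14(\delta/2)^\kappa N^{2c\sqrt{C_1}}\ge N^{10}
\]
for a large enough $C_1$. Hence $P(\check a_N<a-2\delta)\le P(|S_b|\le N)\le N^{-4}$. As $r_N^2\ge N^{-4}$, the upper bound follows.

\emph{Lower bound.} Put $a=a_-$ and $\delta=c_0r_N$, with $c_0$ small. Let $\mu_0$ have constant density $\kappa$ on $[0,a]$. Let $\mu_1$ be $\mu_0$ plus a mass $\delta^\kappa$ spread uniformly on $[a+\delta/2,a+\delta]$. Both measures belong to $\mathcal M$ for large $N$, because $t^\kappa\le\delta^\kappa+\kappa(t-\delta)$ for $\delta\le t\le1$. Their bandwidths differ by $\delta$.

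Let $\Gamma_0\le\Gamma_1$ be the covariance matrices of the observations. The Kullback--Leibler divergence of the second law from the first is at most
\begin{equation}\label{eq:KL}
\tr\bigl(\Gamma_0^{-1}(\Gamma_1-\Gamma_0)\bigr)=\int\sup_P|P(\omega)|^2\,d(\mu_1-\mu_0)(\omega).
\end{equation}
The supremum is over $P(\omega)=\sum_{j<N}p_je^{ij\omega}$ with complex coefficients satisfying $p^*\Gamma_0p\le1$. For such $P$ we have $\int_0^a|P|^2d\omega\le2$ and $\varepsilon^2\sum|p_j|^2\le1$. We bound $P$ just outside the band by the two-constants method, as is usual for analytic continuation from noisy data \cite{Tref}.

Put $\varrho'=aL/N$. On the disc $|z-a|\le\varrho'$ we have $|P(z)|\le e^{CL}$. If $L=\log(1/\varepsilon)$, this follows from the bound on the coefficients. If $L=N$, it follows from the bound on $[0,a]$, by the Nikolskii and Bernstein--Walsh inequalities.

Slit the disc along $[a-\varrho',a]$, and let $\delta/2\le t\le\delta$. For small $c_0$ we have $t\le\varrho'/2$. Seen from $a+t$, the circle has harmonic measure at most $C\sqrt{t/\varrho'}$. At the point $a-s$ of the slit, the density of harmonic measure is at most its value for the slit plane,
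\[
H_t(s)=\frac{\sqrt t}{\pi\sqrt s\,(s+t)},\qquad \|H_t\|_{L^{3/2}(0,\infty)}=Ct^{-1/3}.
\]
The function $\log(t|P|^2)$ is subharmonic, and $\log^+x\le3x^{1/3}$. By H\"older's inequality,
\[
\log\bigl(t|P(a+t)|^2\bigr)\le CL\sqrt{t/\varrho'}+3\int_0^{\varrho'}\bigl(t|P(a-s)|^2\bigr)^{1/3}H_t(s)\,ds\le C\sqrt{NL\delta}+C .
\]
So \eqref{eq:KL} is at most $C\delta^{\kappa-1}N^{C\sqrt{c_0}}$. Since $\kappa>1$ and $\delta\le(\log N)/N$, this tends to $0$ when $c_0$ is small. The two laws are then close in total variation, and Le Cam's two-point inequality bounds the minimax risk below by $c\delta^2$. \qed

\end{document}
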